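# Every Finite Axiomatization of Stable Conditional Independence Is Exponentially Weaker than Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

An implication between stable conditional independence (CI) statements can be established with inference rules or by refuting a propositional formula. We compare the two methods. We construct valid implications over $n$ random variables, with polynomially many premises, whose formulas have resolution refutations of polynomial length but whose derivations all have length $2^{\Omega(n)}$. This holds for arbitrary sound rules with at most $\varepsilon n$ antecedents, for an absolute constant $\varepsilon>0$, provided that the lines of a derivation are CI statements over the given variables. In particular, it holds for every finite axiomatization. The bound is optimal up to the constant in the exponent. Conversely, every finite set of sound rules is polynomially simulated by resolution, and also by the complete system of Niepert, Van Gucht, and Gyssens. For every fixed $p\ge2$, the proof also gives a $2^{\Omega(n)}$ separation between resolution and resolution with at most $p$ positive literals per clause.

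*Key words:* stable conditional independence, axiomatization, length of derivations, resolution, proof complexity

## 1 Introduction

A conditional independence (CI) statement $I(A,B\mid C)$ says that the sets of random variables $A$ and $B$ are independent once the values of $C$ are known. It is *stable* if it survives every enlargement of $C$ by variables outside $A$ and $B$. Such statements were studied by Matúš [1] and by de Waal and van der Gaag [2], who used them to store independence information compactly. To recover the statements that are not stored, one has to decide when a set of stable statements implies another statement.

Niepert, Van Gucht, and Gyssens [3] describe two ways of doing so. One is a finite inference system $\mathcal A$, which is sound and complete [4]. The other translates an instance into a propositional formula and hands it to a SAT solver. They prove that the problem is coNP-complete, and report that the second method copes with hundreds of variables. It is natural to ask whether inference rules, perhaps better ones than those of $\mathcal A$, can match the solver. Completeness for coNP does not answer this, since both methods might fail on the same instances. Clause-learning solvers produce resolution refutations and, with suitable decisions and restarts, can simulate any such refutation with polynomial overhead [5]. We therefore compare derivations with resolution.

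Matúš [6] showed that shortest semi-graphoid derivations can be exponentially long in the number of variables. That result concerns one fixed, incomplete system, and we know of no earlier lower bound for the complete systems of stable CI. In proof complexity, the closest results separate resolution from *negative* resolution, in which every step has a parent without positive literals. Goerdt [7] gave a superpolynomial separation. The strongest one known to us is $2^{\Omega(n/\log n)}$ and uses pebbling formulas [8]. The usual formulas of this kind are easy for $\mathcal A$ (Example 11). Nor can a bound of $2^{\Omega(n)}$ come from a linear lower bound on ordinary resolution width, because short refutations can be made narrow [9].

In this paper, we show the following, where derivations consist of CI statements over the $n$ given variables.

1. Every finite set of sound rules is polynomially simulated both by $\mathcal A$ and by resolution (Theorem 10).
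2. There are implications with polynomially many premises and polynomial resolution refutations that need $2^{\varepsilon n}$ steps with any sound rules of at most $\varepsilon n$ antecedents (Theorem 24). Since $\mathcal A$ never needs more than $4^n$ steps, only the constant can be improved.
3. For every $0<\delta<1$, a lower bound of $2^{n^{1-\delta}}$ holds with premises of bounded size and refutations of bounded width, for rules with at most $n^{1-\delta}$ antecedents (Theorem 25).

The proof rests on the fact that an elementary CI statement is a clause with two positive literals. We design a formula whose short refutation keeps track of more alternatives than such clauses can express, and then compress it to few variables. Several tools are borrowed. Formulas on pyramids and substitution by pointers go back to Raz and McKenzie [10], and pointers into a shared pool to the stone formulas of [11]. Our adversary is described in the manner of Atserias and Dalmau [12]. Reusing variables along an expander is Razborov's hardness condensation [13], developed further in [14]. Closures in expanders are used as in [15], and random restrictions as in [16]. The new ingredients are the linear-algebraic adversary of Section 4 and a form of condensation that preserves the number of positive literals.

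## 2 Stable Conditional Independence and Resolution

Let $S$ be a set of $n$ discrete random variables. We write unions by juxtaposition and identify a variable with its singleton. The elements of $S$ also serve as propositional variables.

### *2.1 Stable Implication*

**Definition 1** *A* CI statement *over $S$ is an expression $I(A,B\mid C)$ with pairwise disjoint $A,B,C\subseteq S$. It is* elementary *if $|A|=|B|=1$. Its* parts *are the statements $I(a,b\mid C)$ with $a\in A$ and $b\in B$.*

*A set $\mathcal C$ of statements* stably implies *a statement $c$ if $c$ holds for every discrete probability measure that satisfies $I(A,B\mid C')$ whenever $I(A,B\mid C)\in\mathcal C$ and $C\subseteq C'\subseteq S-AB$.*

**Definition 2** *For $c=I(A,B\mid C)$, let*
$$\mathcal L(c)=\{X\subseteq S: C\subseteq X,\ A\not\subseteq X,\ B\not\subseteq X\},$$
*and let $g(c)$ be the set of clauses $a\vee b\vee\bigvee_{x\in C}\neg x$ with $a\in A$ and $b\in B$. For sets of statements, extend $\mathcal L$ and $g$ by taking unions.*

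The set $g(c)$ is the formula of [3, Definition 31], multiplied out. We use the following characterization. The inference system $\mathcal A$ is shown in Figure 1.

**Theorem 3** ([4]; [3, Theorems 14 and 32]) *The following are equivalent: (a) $\mathcal C$ stably implies $c$; (b) $\mathcal L(c)\subseteq\mathcal L(\mathcal C)$; (c) $g(\mathcal C)$ logically implies $g(c)$; (d) $c$ can be derived from $\mathcal C$ in $\mathcal A$.*

| Rule | Name |
|---|---|
| $I(A,\emptyset\mid C)$ | **Triviality** |
| $I(A,B\mid C)\to I(B,A\mid C)$ | **Symmetry** |
| $I(A,BD\mid C)\to I(A,D\mid C)$ | **Decomposition** |
| $I(A,B\mid C)$ & $I(A,D\mid BC)\to I(A,BD\mid C)$ | **Contraction** |
| $I(A,B\mid C)\to I(A,B\mid CD)$ | **Strong union** |
| $I(A,B\mid C)$ & $I(D,E\mid AC)$ & $I(D,E\mid BC)\to I(D,E\mid C)$ | **Strong contraction** |

Fig. 1. System $\mathcal A$ of [3,4].

### *2.2 Resolution*

**Definition 4** *A* resolution derivation *from a set $F$ of clauses is a sequence of non-tautological clauses. Each belongs to $F$, is a resolvent of two earlier clauses, or is a weakening (a superset) of an earlier clause. It is a* refutation *if it ends in the empty clause.*

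*Its* length *is the number of its clauses. Its* width *is the largest number of literals in a clause, and its* positive width *is the largest number of positive literals in a clause.*

We need two standard facts.

**Lemma 5**

*(a) Suppose that a clause $\gamma$ follows from $F$, and that $F$ and $\gamma$ together mention $v$ variables. Then $\gamma$ has a derivation from $F$ of length $O(2^v)$ and width at most $v$.*

*(b) Set some variables to $0$ in a derivation from $F$, and delete the satisfied clauses and the false literals. The result is a derivation from the restriction of $F$, and neither the length nor the positive width increases.*

**Proof:** For (a), obtain by weakening every clause on all $v$ variables that contains $\gamma$, and resolve away the variables outside $\gamma$. For (b), a resolution step on a variable set to $0$ becomes a weakening. Every other surviving step keeps its type. ∎

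## 3 Inference Systems for Stable Conditional Independence

To treat all axiomatizations at once, we allow every sound step with few antecedents.

**Definition 6** *A* derivation *of $c$ from $\mathcal C$ with* fan-in $k$ *is a sequence of CI statements over $S$ that ends in $c$. Each line belongs to $\mathcal C$ or is stably implied by at most $k$ earlier lines. The* length *is the number of lines.*

By Theorem 3, the statements stably implied by a given set are closed under strong union and under probabilistic implication. That is, they form a stable CI structure in the sense of [3]. Hence any rule under which all stable CI structures are closed gives steps allowed by Definition 6. This includes every rule that is sound for unrestricted CI. A finite axiomatization has finitely many rule schemes, each with finitely many antecedents, so its derivations have bounded fan-in.

There are $4^n$ statements over $S$. In a complete system, every valid implication therefore has a derivation of length at most $4^n$.

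We now bring derivations into a normal form. Working with elementary statements is customary in the study of semi-graphoids [1,17].

**Definition 7** *Identify $I(a,b\mid C)$ with $I(b,a\mid C)$. An* elementary derivation *from $\mathcal C$ is a sequence of elementary statements. Each is a part of a member of $\mathcal C$ or follows from earlier lines by one of these rules:*

- *(E1) $I(d,e\mid X)\to I(d,e\mid X')$, where $X\subseteq X'$;*
- *(E2) $I(d,b\mid X)$ & $I(d,e\mid Xb)\to I(d,e\mid X)$;*
- *(E3) $I(a,b\mid X)$ & $I(d,e\mid Xa)$ & $I(d,e\mid Xb)\to I(d,e\mid X)$.*

Fix distinct variables $d$ and $e$. Call a set $X$ *settled* if it contains $d$ or $e$, or if $I(d,e\mid X)$ has been derived. By (E1), a superset of a settled set can be settled with at most one more line.

**Lemma 8** *Suppose that $I(a,b\mid C)$ has been derived, that $C\subseteq X\subseteq S-ab$, and that $Xa$ and $Xb$ are settled. Then $X$ can be settled with at most two more lines.*

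**Proof:** We may assume $d,e\notin X$. Derive $I(a,b\mid X)$ by (E1). If $\{a,b\}=\{d,e\}$, we are done. If the two pairs share one variable, apply (E2). If they are disjoint, apply (E3). ∎

**Lemma 9** *If $c_1,\dots,c_k$ stably imply $I(d,e\mid C)$, then $I(d,e\mid C)$ can be obtained from their parts with $O(2^kn^2)$ applications of (E1)–(E3).*

**Proof:** Write $c_i=I(A_i,B_i\mid C_i)$. For $X\supseteq C$, let $h(X)$ be the number of indices $i$ with $A_i\not\subseteq X$ and $B_i\not\subseteq X$. We show by induction on $h(X)$ that $X$ can be settled with at most $2(n+1)^2(2^{h(X)}-1)$ lines. The case $X=C$ is the lemma.

We may assume $d,e\notin X$. By Theorem 3, $X\in\mathcal L(c_i)$ for some $i$. Then $h(XA_i)$ and $h(XB_i)$ are smaller than $h(X)$, so we settle $XA_i$ and $XB_i$ by induction.

List $A_i-X$ as $a_1,a_2,\dots$ and $B_i-X$ as $b_1,b_2,\dots$, and put $Y_{u,v}=Xa_1\cdots a_ub_1\cdots b_v$. We settle these sets in order of decreasing $u+v$. If $u$ or $v$ is maximal, then $Y_{u,v}$ contains $XA_i$ or $XB_i$. Otherwise, apply Lemma 8 to the part $I(a_{u+1},b_{v+1}\mid C_i)$. This takes at most $2(n+1)^2$ further lines and settles $Y_{0,0}=X$. ∎

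**Theorem 10** *Suppose that $c$ has a derivation from $\mathcal C$ of length $\ell$ and fan-in $k$. Then*

*(a) $c$ has a derivation from $\mathcal C$ in $\mathcal A$ of length $O(2^kn^4\ell)$; and*

*(b) the clauses of $g(c)$ have a resolution derivation from $g(\mathcal C)$ of length $O(2^kn^4\ell)$ and positive width at most $3$.*

**Proof:** A line has at most $n^2$ parts, and each of them is stably implied by the antecedents of the line. Lemma 9 thus gives an elementary derivation of length $O(2^kn^4\ell)$ that contains all parts of all lines.

For (a), parts of premises are obtained by decomposition and symmetry. Up to symmetry, (E1) is strong union, (E2) is contraction followed by decomposition, and (E3) is strong contraction. It remains to assemble $c$ from its parts. From $I(A,B\mid C)$ and $I(A,b\mid C)$, strong union and contraction give $I(A,Bb\mid C)$. Together with symmetry, this yields $c$ in $O(n^2)$ steps. If $c$ has no parts, use triviality and symmetry.

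For (b), rule (E1) is a weakening and (E2) is a resolution step on $b$. Rule (E3) is a resolution step on $a$ followed by one on $b$. The intermediate clause has the positive literals $b$, $d$, and $e$. ∎

Thus no finite set of rules improves on $\mathcal A$ by more than a polynomial. The next example shows why the usual hard formulas for negative resolution do not suffice for a lower bound.

**Example 11** *A pebbling formula has two variables $v_1,v_2$ for each node $v$ of an acyclic graph. Its clauses for a source $v$ correspond to $I(v_1,v_2\mid\emptyset)$. Those for a node $v$ with predecessors $u$ and $w$ correspond to $I(v_1,v_2\mid u_iw_j)$ for $i,j\in\{1,2\}$. From $I(u_1,u_2\mid\emptyset)$ and $I(w_1,w_2\mid\emptyset)$, strong union and three strong contractions give $I(v_1,v_2\mid\emptyset)$. So $\mathcal A$ traverses the graph in linearly many steps.*

## 4 The Pyramid Formula

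In this section and the next, $p\ge2$ is fixed, and implicit constants may depend on it. Let $\mathbb F$ be a field whose order $q$ is a power of two with $q>p+1$. We identify its elements with strings of $\log_2q$ bits.

### *4.1 The Formula*

For an integer $m\ge2$, put $H=2m^2+2$. The *nodes* are the pairs $v=(i,j)$ with $1\le i\le j\le H$. The *height* of $(i,j)$ is $j-i$. Nodes of height $0$ are *sources*, and $(1,H)$ is the *apex*. A node $v=(i,j)$ that is not a source has the predecessors $v'=(i,j-1)$ and $v''=(i+1,j)$.

A *key vector* $\kappa$ gives each node a key $\kappa_v\in\mathbb F$. It determines *values* by
$$\nu_v=\kappa_v\ \text{ for sources},\qquad \nu_v=\kappa_v+\nu_{v'}+\nu_{v''}\ \text{ otherwise}.$$

**Definition 12** *The formula $\Pi_m$ has variables $\mathsf{key}(v,\mu,\beta)$, read "bit $\mu$ of $\kappa_v$ is $\beta$", and $\mathsf{val}(v,\xi)$, read "$\nu_v=\xi$". Let $[v,\xi]$ be the conjunction of the variables $\mathsf{key}(v,\mu,\xi_\mu)$ over all bit positions $\mu$. For all $\xi,\eta,\zeta\in\mathbb F$, the clauses are:*

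- *(P1) $\mathsf{key}(v,\mu,0)\vee\mathsf{key}(v,\mu,1)$, for all $v$ and $\mu$;*
- *(P2) $[v,\xi]\to\mathsf{val}(v,\xi)$, for sources $v$;*
- *(P3) $[v,\xi]\wedge\mathsf{val}(v',\eta)\wedge\mathsf{val}(v'',\zeta)\to\mathsf{val}(v,\xi+\eta+\zeta)$, for all other $v$;*
- *(P4) $\neg\mathsf{val}(v,\xi)$, for the apex $v$.*

The formula has $O(m^4)$ variables and clauses. Each clause has bounded width and at most two positive literals. A key vector $\kappa$ defines a total assignment $\omega_\kappa$ by the stated readings, and $\omega_\kappa$ satisfies (P1)–(P3).

The formula is unsatisfiable for a simple reason. Put
$$T_v=\bigvee_{\xi\in\mathbb F}\mathsf{val}(v,\xi).$$
Then $T_v$ follows from the clauses (P1)–(P3) at $v$, together with $T_{v'}$ and $T_{v''}$ if $v$ is not a source. The empty clause follows from (P4) and the clause $T_v$ of the apex. We call these the *local implications*. There are $O(m^4)$ of them, and each involves a bounded number of variables.

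The clauses $T_v$ have $q$ positive literals. We next show that an opponent who can remember only $p$ false variables, and fewer than $m$ variables in all, cannot find a contradiction.

### *4.2 A Closure Operator*

Define vectors $\lambda_v\in\mathbb F^H$ by letting $\lambda_{(i,i)}$ be the $i$th unit vector and $\lambda_v=\lambda_{v'}+\lambda_{v''}$. By induction, $\lambda_{(i,j)}$ is supported on $\{i,\dots,j\}$ and has entry $1$ in positions $i$ and $j$. Consequently, nodes with pairwise distinct first coordinates have linearly independent vectors. The same holds for second coordinates.

The *distance* between two nodes is the larger of the absolute differences of their coordinates.

**Definition 13** *A set $P$ of nodes is* closed *if it contains every node $v$ such that $\lambda_v$ is spanned by the vectors $\lambda_u$ with $u\in P$ at distance at most $m$ from $v$. The smallest closed superset of $P$ is $\mathrm{cl}(P)$. We call $P$* low *if all nodes of $\mathrm{cl}(P)$ have height at most $2m^2$.*

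Closed sets are closed under intersection, so $\mathrm{cl}$ is well defined and monotone. The empty set is low, and no low set contains the apex.

**Lemma 14** *If $P$ is low, $|P|<m$, and $u$ is a source, then $P\cup\{u\}$ is low.*

**Proof:** Put $Q=\mathrm{cl}(P\cup\{u\})$. The vectors of all nodes in $Q$ lie in the span of the vectors of $P\cup\{u\}$, which has dimension at most $m$. Hence the nodes of $Q$ have at most $m$ different first coordinates and at most $m$ different second coordinates.

Build $Q$ from $\mathrm{cl}(P)\cup\{u\}$ by adding one node at a time according to Definition 13. Since $\mathrm{cl}(P)$ is closed, each added node is within distance $m$ of $u$ or of a node added earlier. Thus every $v\in Q-\mathrm{cl}(P)$ is joined to $u$ by a sequence in $Q$ whose steps have distance at most $m$.

Along this sequence, each coordinate takes at most $m$ values and changes by at most $m$ in a step. Each coordinate of $v$ therefore differs from that of $u$ by at most $m(m-1)$. As $u$ has height $0$, the height of $v$ is less than $2m^2$. ∎

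**Lemma 15** *Let $P$ be a set of nodes, let $E$ be a set of fewer than $m$ nodes that are not sources, and let $\kappa$ be a key vector. Let $W$ be the affine space of key vectors that give the same keys as $\kappa$ on $E$ and the same values as $\kappa$ on $P$. If $\nu_v$ is constant on $W$, then $v\in\mathrm{cl}(P)$.*

**Proof:** The map from keys to values is a linear bijection, so we may use the values as independent coordinates. In characteristic two, $\kappa_u=\nu_u+\nu_{u'}+\nu_{u''}$ for $u\in E$. A linear form that is constant on $W$ is a combination of the forms that define $W$. Hence there are coefficients $\xi_u,\eta_u\in\mathbb F$ with
$$\nu_v=\sum_{u\in P}\xi_u\nu_u+\sum_{u\in E}\eta_u(\nu_u+\nu_{u'}+\nu_{u''}).$$

Let $V$ be the connected component of $v$ in the hypergraph on all nodes whose edges are the triples $\{u,u',u''\}$ with $u\in E$. Each triple has diameter $1$, so all of $V$ is within distance $m$ of $v$.

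Each term above involves only nodes of $V$ or only nodes outside $V$. The identity therefore remains true when the terms outside $V$ are deleted. Now substitute $\lambda_u$ for every $\nu_u$. The second sum vanishes, and $\lambda_v$ is expressed by the vectors of $P\cap V$. ∎

### *4.3 The Adversary*

**Proposition 16** *There is a set $\mathcal G$ of partial assignments to the variables of $\Pi_m$ that contains the empty assignment and has the following properties.*

- *(G1) No member of $\mathcal G$ falsifies a clause of $\Pi_m$.*
- *(G2) Every subassignment of a member of $\mathcal G$ is in $\mathcal G$.*
- *(G3) If $\alpha\in\mathcal G$ assigns fewer than $m$ variables, and at most $p$ of them are $0$, then $\alpha$ can be extended within $\mathcal G$ to any one further variable.*

**Proof:** Let $P(\alpha)$ consist of the nodes at which $\alpha$ sets a value variable to $1$, and of the sources at which $\alpha$ assigns a key variable. Put $\alpha$ into $\mathcal G$ if $P(\alpha)$ is low and $\alpha\subseteq\omega_\kappa$ for some key vector $\kappa$.

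The empty assignment is in $\mathcal G$, and (G2) is clear. Clauses (P1)–(P3) hold under every $\omega_\kappa$. Falsifying (P4) would put the apex into $P(\alpha)$. This proves (G1).

For (G3), let $\alpha\subseteq\omega_\kappa$ and $P=P(\alpha)$, so that $|P|<m$. If the new variable is a key variable, assign it according to $\omega_\kappa$. Then $P$ is unchanged or gains one source, and Lemma 14 applies.

Now let the new variable be $\mathsf{val}(v,\xi)$. Let $E$ be the set of non-sources at which $\alpha$ assigns a key variable, and define $W$ as in Lemma 15. Every key vector in $W$ agrees with $\alpha$ on the key variables, and on the value variables that $\alpha$ sets to $1$. We distinguish two cases.

*The value $\nu_v$ is constant on $W$.* Assign the new variable according to $\omega_\kappa$. By Lemma 15, $v\in\mathrm{cl}(P)$, so the closure does not change.

*The value $\nu_v$ is not constant on $W$.* Consider the equation $\nu_v=\xi$, and the equations $\nu_u=\eta$ for which $\alpha(\mathsf{val}(u,\eta))=0$. There are at most $p+1$ of them. Each fails somewhere on $W$: the first by assumption, and the others at $\kappa$. Being affine, each holds on at most a fraction $1/q$ of $W$. Since $q>p+1$, they all fail at some $\kappa^*\in W$. Assign $0$ to the new variable. The extension is contained in $\omega_{\kappa^*}$, and $P$ is unchanged. ∎

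## 5 Reducing the Number of Variables

The formula $\Pi_m$ has $O(m^4)$ variables, while the adversary withstands only $m$ remembered variables. We now store the variables of $\Pi_m$ in a shared pool of size $O(m)$. The same construction turns the bound on memory into a bound on length.

### *5.1 Expanders*

Call the numbers $1,\dots,m$ *blocks*. Let $D$ be a positive multiple of $4$, and let $2\le K\le m$.

**Definition 17** *A $(D,K)$-expander assigns a set $\Gamma(x)$ of $D$ blocks to each variable $x$ of $\Pi_m$, in such a way that $\Gamma(U)=\bigcup_{x\in U}\Gamma(x)$ has at least $\frac{15}{16}D|U|$ elements whenever $|U|\le K$.*

**Lemma 18** *For sufficiently large $m$, there is a $(D,K)$-expander with each of the following choices of parameters:*

*(a) $D=O(\log m)$ and $DK=\Omega(m)$;*

*(b) $K=\lfloor m^{1-\delta}\rfloor$ and $D$ depending only on $\delta$, for any fixed $0<\delta<1$.*

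**Proof:** Let $M=O(m^4)$ be the number of variables of $\Pi_m$, and assume $2DK\le m$. For each $x$, draw $D$ distinct blocks at random.

Fix a set $U$ of size $u\le K$. Each of its $Du$ draws repeats an earlier one with conditional probability at most $DK/(m-D)\le2DK/m$. If $U$ violates Definition 17, then more than $Du/16$ draws are repeats. This has probability at most $2^{Du}(2DK/m)^{Du/16}$. By the union bound, an expander exists if
$$M\,2^D(2DK/m)^{D/16}\le\tfrac12 .$$

For (a), take the least multiple $D$ of $4$ with $2^D\ge2M$, and $K=\lfloor m/(2^{33}D)\rfloor$. For (b), take any multiple $D$ of $4$ with $D>64/\delta$. ∎

Fix an expander and put $t=\lfloor DK/32\rfloor$. For a set $J$ of at most $t$ blocks, consider
$$f_J(U)=|\Gamma(U)\cup J|-\tfrac78D|U|\qquad(|U|\le K).$$
Let $\ker J$ be a minimizer of $f_J$ of largest cardinality, and put $\bar J=J\cup\Gamma(\ker J)$.

**Lemma 19** *Let $J\subseteq J'$ be sets of at most $t$ blocks.*

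*(a) $|\ker J|\le K/2$, and $\ker\emptyset=\emptyset$.*

*(b) $\ker J\subseteq\ker J'$.*

*(c) Every set of at most $K/2$ variables outside $\ker J$ can be ordered as $x_1,x_2,\dots$ so that each $\Gamma(x_i)$ has more than $3D/4$ blocks outside $\bar J\cup\Gamma(\{x_1,\dots,x_{i-1}\})$.*

*(d) If $\Gamma(x)\subseteq J$, then $x\in\ker J$.*

**Proof:** For (a), expansion gives $f_J(U)\ge D|U|/16$, whereas $f_J(\emptyset)=|J|\le DK/32$.

For (b), put $U=\ker J$ and $U'=\ker J'$. By (a), $|U\cup U'|\le K$. The sets $\Gamma(U)\cup J$ and $\Gamma(U')\cup J'$ have union $\Gamma(U\cup U')\cup J'$, and their intersection contains $\Gamma(U\cap U')\cup J$. Hence
$$f_J(U\cap U')+f_{J'}(U\cup U')\le f_J(U)+f_{J'}(U').$$
Since $U$ minimizes $f_J$, it follows that $U\cup U'$ minimizes $f_{J'}$. By maximality, $U\subseteq U'$.

For (c), let $V$ be a nonempty set of at most $K/2$ variables outside $\ker J$. By maximality, $f_J(V\cup\ker J)>f_J(\ker J)$, that is,
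$$|\Gamma(V)-\bar J|>\tfrac78D|V|.$$
There are only $D|V|$ incidences between $V$ and blocks. So more than $\frac34D|V|$ blocks outside $\bar J$ belong to exactly one $\Gamma(x)$ with $x\in V$. Some $x\in V$ has more than $3D/4$ of these blocks. Put it last, and repeat with the other variables.

Part (d) follows by applying (c) to $\{x\}$. ∎

### *5.2 The Condensed Formula*

Give each block two *slots*. For each slot $j$, introduce two *selectors* $y_j^0,y_j^1$ and a *cell* $z_j$. This makes $6m$ variables.

The *slots of* a variable $x$ of $\Pi_m$ are the $2D$ slots in the blocks of $\Gamma(x)$. List them block by block as $j_0,\dots,j_{2D-1}$. If $\sigma$ assigns a bit to each of them, then $x$ *points to* the slot
$$\pi_x(\sigma)=j_e,\qquad e=(\sigma_{j_0}+\dots+\sigma_{j_{2D-1}})\bmod (D/2).$$
Thus the possible targets are the slots in the first $D/4$ blocks of $\Gamma(x)$.

**Definition 20** *Let $\gamma$ be a clause over the variables of $\Pi_m$, and let $\tau$ assign bits to the slots of the variables of $\gamma$. The* lift *$\gamma^\tau$ is obtained by replacing each variable $x$ by the cell $z_{\pi_x(\tau)}$, and adding the literal $\neg y_j^{\tau_j}$ for each slot $j$ in the domain of $\tau$.*

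*The formula $F(\Gamma)$ consists of the* selector clauses *$y_j^0\vee y_j^1$ for all slots $j$, and of all non-tautological lifts of clauses of $\Pi_m$.*

Lifting never increases the number of positive literals. So $F(\Gamma)$ has $m^42^{O(D)}$ clauses, each with $O(D)$ literals, of which at most two are positive.

**Proposition 21** *The formula $F(\Gamma)$ has a resolution refutation of length $m^42^{O(D)}$ and width $O(D)$.*

**Proof:** Consider a local implication of Section 4.1, with hypotheses $\gamma_1,\gamma_2,\dots$ and conclusion $\gamma$. Let $\Sigma$ be the set of slots of its variables, so that $|\Sigma|=O(D)$. We claim that each lift $\gamma^\tau$ follows from the lifts of the $\gamma_i$ and the selector clauses for $\Sigma$.

Suppose that an assignment satisfies these selector clauses and falsifies $\gamma^\tau$. Then $\tau$ extends to an assignment $\sigma$ of bits to $\Sigma$ such that all $y_j^{\sigma_j}$ are true. Give each $x$ in the implication the truth value of $z_{\pi_x(\sigma)}$. This falsifies $\gamma$, and hence some $\gamma_i$. The lift of $\gamma_i$ determined by $\sigma$ is then false, which proves the claim.

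The claim involves $O(D)$ variables, and $\gamma$ has $2^{O(D)}$ lifts. By Lemma 5(a), all non-tautological ones can be derived in length $2^{O(D)}$ and width $O(D)$. Do this for the local implications in order of height. The last conclusion is the empty clause, which is its own lift. ∎

### *5.3 The Lower Bound*

**Theorem 22** *Every resolution refutation of $F(\Gamma)$ of positive width at most $p$ has length at least $(4/3)^{t-p}$.*

**Proof:** Suppose that a shorter refutation exists. Then $t>p$.

*Step 1: removing wide clauses.* Independently in each block, choose one of the two slots at random and call it *frozen*. Give each frozen slot $j$ a random bit $\beta$. Let $\rho$ be the partial assignment that sets $y_j^\beta=1$, $y_j^{1-\beta}=0$, and $z_j=0$ for each frozen slot $j$.

Every negative literal is satisfied by $\rho$ with probability at least $1/4$, and different blocks are independent. Call a clause *wide* if its negative literals meet at least $t-p$ blocks. A wide clause is left unsatisfied with probability at most $(3/4)^{t-p}$. We can therefore fix $\rho$ so that it satisfies every wide clause of the refutation.

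*Step 2: good assignments.* Let $J$ be a set of at most $t$ blocks. A *setting* for $J$ is an assignment $\sigma$ of bits to all slots in the blocks of $\bar J$ such that frozen slots receive their chosen bits, and the slots $\pi_x(\sigma)$ for $x\in\ker J$ are distinct and not frozen.

Let $\alpha$ be a partial assignment to the variables of $F(\Gamma)$, and let $J$ be the set of blocks that it meets. Call $\alpha$ *good* if $|J|\le t$ and some setting $\sigma$ for $J$ satisfies the following conditions.

1. Wherever $\alpha$ is defined, $\alpha(y_j^\beta)=1$ if and only if $\beta=\sigma_j$, and $\alpha(z_j)=0$ if $j$ is frozen.
2. The assignment $\hat\alpha(x)=\alpha(z_{\pi_x(\sigma)})$ belongs to $\mathcal G$. Its domain consists of those $x\in\ker J$ for which $\alpha$ assigns this cell.

The empty assignment is good, and no good assignment conflicts with $\rho$. By Lemma 19(b) and (G2), a subassignment of a good assignment is good: restrict the setting.

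*Step 3: a good assignment falsifies no clause of $F(\Gamma)$.* Condition 1 rules out the selector clauses. Suppose that $\alpha$ falsifies $\gamma^\tau$, where $\gamma\in\Pi_m$. Then $\alpha(y_j^{\tau_j})=1$ for every slot $j$ of every variable $x$ of $\gamma$. Hence $\Gamma(x)\subseteq J$, and $x\in\ker J$ by Lemma 19(d). By condition 1, $\sigma$ extends $\tau$. It follows that $\hat\alpha$ falsifies $\gamma$, contrary to (G1).

*Step 4: extension.* Let $\alpha$ be good, with $|J|<t$ and at most $p$ zeros. We show that it has a good extension to any further variable. Let $J'$ be $J$ together with the block of that variable.

We first extend $\sigma$ to a setting for $J'$. By Lemma 19(a), we can order $\ker J'-\ker J$ as in Lemma 19(c). We treat its members in turn. When $x$ is reached, more than $3D/4$ of its blocks are *fresh*, meaning that their slots have no bits yet. One of the first $D/4$ blocks of $\Gamma(x)$ is therefore fresh. Let $j$ be the unfrozen slot of that block.

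Give the frozen slots of the fresh blocks of $x$ their chosen bits. More than $D/2$ slots of $x$ remain free, so the sum of its bits can be given any residue modulo $D/2$. Choose the free bits so that $x$ points to $j$.

When all members have been treated, fill in any remaining slots of $\bar{J'}$, respecting the frozen bits. Each new pointer leads to a block that was fresh when the pointer was chosen. Thus all pointers are distinct and unfrozen, and we have a setting for $J'$. The new pointers lead outside $J$, so $\alpha$ does not assign their cells and $\hat\alpha$ is unchanged.

If the further variable is a selector, assign it as condition 1 requires. If it is a cell to which no member of $\ker J'$ points, assign it $0$. Otherwise, exactly one $x\in\ker J'$ points to its slot, and this slot is not frozen. The assignment $\hat\alpha$ has at most $K/2<m$ variables. It has at most $p$ zeros, because the pointers are distinct. Extend $\hat\alpha$ to $x$ by (G3), and give the cell the same value. In all cases, the extension is good.

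*Step 5: tracing the refutation.* For a clause $\gamma$, let $\alpha_\gamma$ be the smallest assignment that falsifies it. We walk backwards from the empty clause, visiting only clauses $\gamma$ for which $\alpha_\gamma$ is good.

Such a clause is not satisfied by $\rho$, and so it is not wide. Hence $\alpha_\gamma$ meets at most $(t-p-1)+p=t-1$ blocks. It has at most $p$ zeros, one for each positive literal.

If $\gamma$ was obtained by weakening, move to its parent. If it is a resolvent, extend $\alpha_\gamma$ to the resolved variable by Step 4, and move to the parent that the extension falsifies. In both cases, the assignment of the new clause is a subassignment of a good one, and hence is good. The walk ends at a clause of $F(\Gamma)$, contradicting Step 3. ∎

**Corollary 23** *For every fixed $p\ge2$ and all sufficiently large $n$, there is a CNF formula on at most $n$ variables with the following properties. It has polynomially many clauses, each with at most two positive literals. It has a resolution refutation of polynomial length. All its refutations of positive width at most $p$, and in particular all its negative resolution refutations, have length $2^{\Omega(n)}$.*

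**Proof:** Take $m=\lfloor n/6\rfloor$ and combine Lemma 18(a), Proposition 21, and Theorem 22. In negative resolution, the positive literals of a resolvent all come from one parent. The positive width therefore never exceeds that of the formula. ∎

This improves the separation of [8] as a function of the number of variables. Our formulas have polynomially many clauses, whereas pebbling formulas have linearly many.

## 6 Lengths of Derivations for the Stable CI Implication Problem

We return to CI statements and prove the main result.

**Theorem 24** *There is a constant $\varepsilon>0$ with the following property. For every sufficiently large $n$, there are a set $\mathcal C$ of $n^{O(1)}$ elementary CI statements over $n$ variables, each mentioning $O(\log n)$ variables, and a statement $c=I(r,s\mid\emptyset)$, such that*

*(a) $g(\mathcal C)\wedge\neg g(c)$ has a resolution refutation of length $n^{O(1)}$ and width $O(\log n)$, so that $\mathcal C$ stably implies $c$; and*

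*(b) every derivation of $c$ from $\mathcal C$ with fan-in at most $\varepsilon n$ has length at least $2^{\varepsilon n}$.*

**Proof:** Put $p=3$ and $m=\lfloor(n-2)/6\rfloor$, and take $\Gamma$ from Lemma 18(a). Let $S$ consist of the variables of $F(\Gamma)$, two new variables $r$ and $s$, and at most five unused variables.

We translate clauses into statements by a variant of the reduction in [3, Section 5]. Consider a clause of $F(\Gamma)$ whose negated variables form the set $C$. Include in $\mathcal C$

- the statement $I(a,b\mid C)$, if the clause has the two positive literals $a$ and $b$;
- the statement $I(a,r\mid C)$, if it has the single positive literal $a$; and
- the statement $I(r,s\mid C)$, if it has no positive literal.

The formula $\neg g(c)$ consists of the unit clauses $\neg r$ and $\neg s$. Resolving them with $g(\mathcal C)$ yields every clause of $F(\Gamma)$ in at most two steps. Since $D=O(\log n)$, Proposition 21 and Theorem 3 give (a).

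For (b), consider a derivation of length $\ell$ and fan-in $k$. Theorem 10(b) turns it into a resolution derivation of $r\vee s$ from $g(\mathcal C)$, of length $O(2^kn^4\ell)$ and positive width at most $3$. Set $r$, $s$, and the unused variables to $0$. By Lemma 5(b), we obtain a refutation of $F(\Gamma)$ with the same bounds. Theorem 22 gives
$$O(2^kn^4\ell)\ \ge\ (4/3)^{t-3}. \tag{1}$$
Here $t=\Omega(n)$, so the right-hand side is at least $2^{3\varepsilon n}$ for a suitable $\varepsilon>0$. If $k\le\varepsilon n$ and $n$ is large, then $\ell\ge2^{\varepsilon n}$. ∎

At a small cost in the exponent, the premises can be of bounded size.

**Theorem 25** *For every $0<\delta<1$, there is a constant $w$ with the following property. For every sufficiently large $n$, there are a set $\mathcal C$ of at most $wn^4$ elementary CI statements over $n$ variables, each mentioning at most $w$ variables, and a statement $c=I(r,s\mid\emptyset)$, such that*

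*(a) $g(\mathcal C)\wedge\neg g(c)$ has a resolution refutation of length at most $wn^4$ and width at most $w$; and*

*(b) every derivation of $c$ from $\mathcal C$ with fan-in at most $n^{1-\delta}$ has length at least $2^{n^{1-\delta}}$.*

**Proof:** Repeat the proof of Theorem 24 with the expander of Lemma 18(b) for $\delta/2$. Now $D$ is constant, which gives the size bounds and (a). Also $t=\Omega(n^{1-\delta/2})$, so (1) gives (b). ∎

The refutations in Theorem 25 can be found in polynomial time, by generating all clauses derivable within width $w$. By the results of Atserias, Fichte, and Thurley [18], an idealized clause-learning solver with random decisions and frequent restarts also refutes these formulas in polynomial time with high probability. Figure 2 collects the bounds.

| **Shortest proof** | **System $\mathcal A$** | **Any finite sound and complete system** | **Resolution** |
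|---|---|---|---|
| Instances of Theorem 24 | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $n^{O(1)}$ |
| Instances of Theorem 25 | at least $2^{n^{1-\delta}}$ | at least $2^{n^{1-\delta}}$ | $O(n^4)$ |

Fig. 2. Lengths of shortest proofs. By Theorem 10, both $\mathcal A$ and resolution polynomially simulate every finite sound system.

## 7 Discussion and Future Work

The complete axiomatization of stable CI in [3,4] is, up to a polynomial, as efficient as a finite axiomatization can be. The propositional method of [3] is nevertheless stronger, by as much as the number of CI statements allows, up to the constant in the exponent. The cause lies in the language of the intermediate results. Resolution can record that one of many variables is true. A derivation made of CI statements amounts to resolution with at most three positive literals per clause, and adding sound rules does not change this.

The results have limits. They are asymptotic, the constant $\varepsilon$ is very small, and the instances use randomly chosen expanders. We make no claim about the running time of any particular solver. Definition 6 also does not cover calculi that construct auxiliary random variables, or whose lines are numerical inequalities.

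Three questions remain. The first is whether the separation can reach $2^{\Omega(n)}$ when both the premises and the resolution refutation have bounded width. The second is the best constant in the exponent for instances with polynomially many premises. The third is whether a calculus with auxiliary random variables can simulate resolution while keeping a probabilistic meaning for every line.
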